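# A short proof of the graphlet counting bound for bounded degree graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact graphlet kernels rest on one theorem: for fixed $k$, the induced $k$-node subgraphs of an $n$-node graph of maximum degree $d\ge 1$ can be counted by isomorphism type in time $O(nd^{k-1})$, assuming constant-time edge tests and arithmetic. The proofs known to us either work through the graphlets case by case or reduce disconnected graphlets to connected ones. We give a proof that does neither. It fixes some nodes of the subgraph, counts the completions that touch these nodes by branching, and counts the rest by subtraction. The same lemma yields the known bounds for graphlets of size 3 and 4 at a single node.

## 1 Introduction

Counts of small induced subgraphs, or *graphlets*, serve as features for molecules, proteins and social networks. Shervashidze et al. (2009) built a graph kernel on these counts. Their main theorem on exact computation is that, for $k\in\{3,4,5\}$, all size-$k$ graphlets of a graph with $n$ nodes and maximum degree $d$ can be counted in time $O(nd^{k-1})$. Their Theorem 7 lists the connected graphlets, and their Theorem 8 handles all graphlets of size 3 and 4 in time $O(d^2)$ and $O(d^3)$ per node. They defer the corresponding proof for size 5.

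The difficulty lies in the disconnected graphlets, which are too numerous to list. Existing arguments fall into three groups: *case based*, *product based* and *inversion based*.

Case based proofs fix an edge and derive a formula for each way in which the other nodes can attach to it (Shervashidze et al., 2009; Ahmed et al., 2015). They lead to fast code, but each size needs a new analysis.

Product based proofs go back to Whitney (1932) and Kocay (1981); see also Thatte (2005). They express the count of a disconnected graph as a polynomial in counts of connected graphs, by accounting for the ways in which copies of its components can collide. Pinar et al. (2017, Theorem 3) use a reduction of this kind for graphlets.

Inversion based proofs remove the non-adjacency and distinctness constraints by inclusion–exclusion or by a change of basis to homomorphism counts. The remaining counts factor over connected components (Curticapean et al., 2017, Theorem 13; Durand et al., 2020, Lemma 3.6). Both general methods thus need an algorithm for connected patterns and a separate reduction to it.

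**Paper contributions** We prove the $O(nd^{k-1})$ bound for every fixed $k$ from one lemma, whose proof consists of two identities (Section 4.2). The argument uses no notion of connectivity, multiplies no counts, and cites no other counting result. The per-node bounds are special cases of the same lemma (Section 4.3). Section 5 compares the proof with its predecessors.

For completeness, we also prove the sampling bound and the listing bound of Shervashidze et al. (Sections 3 and 4.1). Those two proofs are standard, and the counting proof does not depend on them.

## 2 Graphlets and patterns

### 2.1 Notation

Let $G=(V,E)$ be a simple undirected graph on $V=\{1,\dots,n\}$ with $m$ edges and all degrees at most $d$, where $d\ge1$. We write $N(v)$ for the set of neighbors of $v$, and $N[v]=N(v)\cup\{v\}$.

A *size-$k$ graphlet* of $G$ is the subgraph induced by a set of $k$ nodes. The *spectrum* of a family of graphlets lists how many of them have each isomorphism type. Dividing by the total gives the graphlet distribution.

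The size $k$ is fixed, and constants in $O(\cdot)$ depend only on $k$. Like Shervashidze et al., we assume adjacency lists and a constant-time edge test. A lazily initialized adjacency matrix provides this test after $O(n+m)$ work. Arithmetic on integers of $O(\log n)$ bits has unit cost.

### 2.2 Patterns

We count tuples of nodes, with repetitions allowed.

**Definition 1 (Pattern)** *A pattern of length $k$ marks each pair of distinct positions in $\{1,\dots,k\}$ as "equal", "adjacent" or "neither". It* links *two positions if it marks them "equal" or "adjacent". The pattern of a tuple in $V^k$ records how its entries are related in $G$. We write $c(P)$ for the number of tuples with pattern $P$.*

There are $3^{\binom k2}=O(1)$ patterns of length $k$. A pattern without "equal" marks is simply a graph on $\{1,\dots,k\}$.

A *pinning* $p$ assigns nodes to some of the positions and leaves the others *free*. A *completion* of $p$ is a tuple obtained by filling the free positions with arbitrary nodes of $G$. We write $c(P\mid p)$ for the number of completions with pattern $P$.

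## 3 Sampling graphlets

The following is Theorem 6 of Shervashidze et al., who attribute the underlying bound to Weissman et al. (2003). The argument is the usual one for the Bretagnolle–Huber–Carol inequality.

**Theorem 2** *Let $D$ be a distribution on a set of $a$ elements, let $\epsilon>0$ and $0<\delta<1$, and let $\hat D$ be the empirical distribution of $t\ge 2(a\ln 2+\ln(1/\delta))/\epsilon^2$ independent samples from $D$. Then $\Pr\{\|D-\hat D\|_1\ge\epsilon\}\le\delta$.*

**Proof** We have $\|D-\hat D\|_1=2\max_S(\hat D(S)-D(S))$, where $S$ ranges over the $2^a$ subsets. By Hoeffding (1963), a mean of $t$ independent $[0,1]$-valued variables exceeds its expectation by $s>0$ or more with probability at most $e^{-2ts^2}$. Taking $s=\epsilon/2$ and summing over $S$ gives the bound $2^ae^{-t\epsilon^2/2}\le\delta$. ■

## 4 Graphs of bounded degree

### 4.1 Listing the connected graphlets

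Here we use the familiar search along a spanning tree; see, *e.g.*, Patel & Regts (2017, Lemma 2.2).

**Theorem 3** *For fixed $k$, the connected size-$k$ graphlets of $G$ can be listed, each exactly once, in time $O(nd^{k-1})$.*

**Proof** For each connected graph $P$ on $\{1,\dots,k\}$, pin position 1 to each node in turn. While free positions remain, choose an edge of $P$ from a pinned position $a$ to a free position $b$, and try at $b$ every neighbor of the node at $a$. This generates at most $nd^{k-1}$ tuples, all distinct, including every tuple with pattern $P$. Output those that are increasing and have pattern $P$. A connected graphlet has one increasing ordering, which has one pattern, so it is output exactly once. ■

### 4.2 Counting arbitrary graphlets

**Lemma 4** *Let $p$ be a pinning that leaves $j$ of the $k$ positions free. Given $c(R)$ for all patterns $R$ of lengths $1,\dots,j$, all the numbers $c(P\mid p)$ can be computed in time $O(d^j)$.*

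**Proof** We use induction on $j$. If $j=0$, inspect the only completion. If $j\ge1$, call a pattern *near* if it links a pinned position to a free one.

*Branch.* Let $P$ be near, and choose a pinned position $a$ and a free position $b$ that it links. The node at $b$ must lie in $N[p(a)]$, so

$$c(P\mid p)=\sum_{w\in N[p(a)]}c(P\mid p,\ b\mapsto w).\tag{1}$$

There are at most $d+1$ terms, and each costs $O(d^{j-1})$ by induction. This settles all near patterns in time $O(d^j)$.

*Subtract.* Let $P$ not be near. We may assume that $P$ describes the pinned nodes correctly, since otherwise $c(P\mid p)=0$. Let $R$ be the restriction of $P$ to the free positions. The free entries range over all of $V^j$, so exactly $c(R)$ completions show $R$ there. Each of these has either a near pattern or the pattern $P$. Hence

$$c(P\mid p)=c(R)-\sum_{Q\text{ near},\ Q|_{\mathrm{free}}=R}c(Q\mid p).\tag{2}$$

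The right-hand side has $O(1)$ terms, all of them already known. ■

**Theorem 5** *For fixed $k$, the spectrum of all size-$k$ graphlets of $G$ can be computed in time $O(nd^{k-1})$.*

**Proof** For $\ell=1,\dots,k$ in turn, compute

$$c(P)=\sum_{v\in V}c(P\mid 1\mapsto v)$$

for all patterns $P$ of length $\ell$. By Lemma 4, applied to $\ell$ positions, this takes time $O(nd^{\ell-1})$ and uses only counts from earlier rounds. Each graphlet has $k!$ orderings. The number of graphlets isomorphic to $H$ is therefore $\frac1{k!}\sum_{P\cong H}c(P)$, where $P$ ranges over graphs on $\{1,\dots,k\}$. ■

### 4.3 Counting at a fixed node

Theorem 8 of Shervashidze et al. is phrased for a fixed node $v$. Its proof counts the graphlets through each edge at $v$, with $n$ and $m$ known. Part (a) below gives that result from the same data. Part (b) covers the wider reading that also includes graphlets in which $v$ is isolated.

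**Theorem 6** *Let $v$ be a node of $G$.*

*(a) Let $k\in\{3,4\}$, and let $n$ and $m$ be given. In total time $O(d^{k-1})$ one can compute, for every edge at $v$, the spectrum of the size-$k$ graphlets containing that edge, and also the spectrum of those in which $v$ has a neighbor.*

*(b) Let $k\ge3$ be fixed. After $O(nd^{k-2})$ preprocessing, shared by all nodes, the spectrum of all size-$k$ graphlets containing $v$ can be computed in time $O(d^{k-1})$. For $k=3$, knowing $n$ and $m$ replaces the preprocessing.*

**Proof** The pattern of length 1 has count $n$. The three patterns of length 2 have counts $n$, $2m$ and $n^2-n-2m$.

(a) For each $w\in N(v)$, apply Lemma 4 to the pinning $1\mapsto v,\ 2\mapsto w$. It has $k-2\le2$ free positions, so the counts above suffice, and each edge costs $O(d^{k-2})$. A graphlet containing this edge corresponds to $(k-2)!$ completions without repeated entries, which gives the first claim. Over all $w$, a graphlet in which $v$ has $r\ge1$ neighbors occurs $r\,(k-2)!$ times. Since $r$ can be read off the pattern, dividing by this number gives the second claim.

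(b) The first $k-1$ rounds in the proof of Theorem 5 supply the counts of lengths up to $k-1$. For $k=3$ these are the counts listed above. Now apply Lemma 4 to $1\mapsto v$. Each graphlet containing $v$ corresponds to $(k-1)!$ completions without repeated entries. ■

For $k=4$, no deterministic algorithm achieves the time in (b) from $n$ and $m$ alone. Take the path $1,2,\dots,n$ with $v=1$, and add either the edge $(i,i+2)$ or the edge $(i,i+3)$, where $3\le i\le n-3$. Both graphs have $m=n$ and $d=3$, but only the first has a graphlet consisting of $v$ and a triangle. The algorithm would make $O(1)$ probes. If we answer them as for the bare path, then for large $n$ both graphs remain possible for some $i$.

## 5 Comparison with earlier proofs

**Case based proofs** The closest precursor of (2) is in Shervashidze et al. themselves. They count the nodes and edges far from a fixed edge by subtracting from $n$ and from $m$. For example, with $k=3$ and an edge $(v,w)$ pinned, (2) becomes their formula $n-|N(v)\cup N(w)|$.

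Our observation is that $n$ and $2m$ are the first entries of the table $c$, which the algorithm itself computes. Their subtraction can therefore be repeated at every size. Allowing repeated entries makes it exact: the free nodes range over $V^j$ whatever has been pinned, so $c(R)$ needs no correction. The cases and the graphlet-by-graphlet corrections disappear, and size 5 takes no more argument than size 3.

**General proofs** The table lists what each method has to establish.

| Method | Steps |
|---|---|
| Product based | Count connected graphs; expand a product of counts over all collisions; check that collisions reduce the number of components; solve by induction on components. |
| Homomorphism basis | Count homomorphisms from connected graphs; multiply over components; restore injectivity; restore non-edges. |
| Durand et al. | Evaluate connected queries; multiply over components; remove negated constraints by induction. |
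| This paper | Branch by (1); subtract by (2); repeat for lengths $1,\dots,k$. |

The shortest earlier argument we know is that of Durand et al. (2020, Lemmas 3.2 and 3.6), which also rests on complementary counting. It is stated with an unspecified exponent of $d$, although the search in Section 4.1 can be used to sharpen it. That argument subtracts in order to reach queries that split into components, and then passes the components to a second algorithm.

In Lemma 4, the subtraction leads directly to a count that is already known. The decomposition into components, the product rule and the separate connected case are all unnecessary. Moreover, the statement for fixed nodes is the induction hypothesis itself, whereas the general proofs above would have to be repeated for rooted patterns to give Theorem 6.

**Running time** The gain is in the proof, and we claim no practical speedup. Our constants grow quickly with $k$. Patel & Regts (2017) obtain single-exponential dependence on $k$ for constant $d$ by a longer argument, and Pinar et al. (2017) give algorithms tuned to $k\le5$.

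## 6 Conclusions

For every fixed $k$, the $O(nd^{k-1})$ bound for counting all graphlets follows from one rule for completions that touch the pinned nodes and one for those that do not. Pinning a node gives the global theorem, including the size-5 case that Shervashidze et al. deferred. Pinning an edge gives their per-node bounds for sizes 3 and 4 from $n$ and $m$.

## References

Ahmed, N. K., Neville, J., Rossi, R. A., Duffield, N., & Willke, T. L. (2015). Graphlet decomposition: Framework, algorithms, and applications. arXiv:1506.04322.

Curticapean, R., Dell, H., Fomin, F., Goldberg, L. A., & Lapinskas, J. (2017). A fixed-parameter perspective on #BIS. arXiv:1702.05543.

Durand, A., Schweikardt, N., & Segoufin, L. (2020). Enumerating answers to first-order queries over databases of low degree. arXiv:2010.08382.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, *58*, 13–30.

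Kocay, W. L. (1981). An extension of Kelly's lemma to spanning subgraphs. *Congr. Numer.*, *31*, 109–120.

Patel, V., & Regts, G. (2017). Computing the number of induced copies of a fixed graph in a bounded degree graph. arXiv:1707.05186.

Pinar, A., Seshadhri, C., & Vishal, V. (2017). ESCAPE: Efficiently counting all 5-vertex subgraphs. *WWW*. arXiv:1610.09411.

Shervashidze, N., Vishwanathan, S. V. N., Petri, T. H., Mehlhorn, K., & Borgwardt, K. M. (2009). Efficient graphlet kernels for large graph comparison. *AISTATS* (pp. 488–495).

Thatte, B. D. (2005). Kocay's lemma, Whitney's theorem, and some polynomial invariant reconstruction problems. *Electron. J. Combin.*, *12*, R63.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., & Weinberger, M. J. (2003). *Inequalities for the $L_1$ deviation of the empirical distribution* (Technical Report HPL-2003-97(R.1)). HP Labs.

Whitney, H. (1932). The coloring of graphs. *Ann. of Math.*, *33*, 688–718.
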